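# Autotuned Compression without a Proxy: Decoding a Private Sketch into the Gaussian Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

Autotuned compression for private federated learning sets the sketch size by bounding an $\ell_2$ error, which need not predict the accuracy of the trained model. We show that this proxy can be removed. A noisy linear sketch, collected by secure aggregation, can be decoded into a vector whose law is exponentially close in total variation to that of the uncompressed Gaussian mechanism, in any dimension. With $m$ rows, privacy noise $\sigma_0$, and a mean of norm at most $M$, the threshold for the output variance is $\sigma_0^2+2M^2/m$, and the constant $2$ is sharp. The sketch size can be tuned privately to the norm or tail-norm of the mean. More generally, the communication of any competing protocol can be matched on every dataset, up to logarithmic factors.

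## 1 Introduction

Private federated learning (FL) repeatedly averages the clipped updates of a cohort of clients and adds Gaussian noise. Secure aggregation (SecAgg) hides the individual updates from the server (Bonawitz et al., 2017). Because SecAgg reveals only sums, compression is usually done by linear sketching (Chen et al., 2022).

Ullah et al. (2023) showed how to tune the sketch size automatically. Their rule keeps the mean squared error of compression below a fraction $c_0$ of the error due to differential privacy (DP). The rule worked well in their experiments when they adapted to the norm of the mean. When they adapted to its tail-norm, the $\ell_2$ target was met, yet accuracy often fell drastically. They left improving on this proxy as an open direction.

Another error measure could fail on another task. No error measure is needed if the decoded vector has the same *distribution* as an uncompressed noisy mean. So we ask:

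> *Can a short private sketch be decoded into the Gaussian mechanism itself, with a sketch size that still adapts to the instance?*

**Two natural attempts.**

1. **Unsketch and add noise.** Let $S$ have $m$ rows of independent $\mathcal N(0,1/m)$ entries, and let $y=S\mu+\sigma_0\xi$ with $\xi$ standard Gaussian. The usual estimate $S^\top y$ has covariance $(\sigma_0^2+\|\mu\|^2/m)I+\mu\mu^\top/m$. At the sketch sizes used in autotuning, the last term is comparable to the privacy noise. It points in an unknown direction, and isotropic noise cannot cancel it.
2. **Simulate a Gaussian channel at each client.** Channel simulation gives exactly Gaussian errors, but its messages generally cannot be summed before decoding. Each client also pays for the norm of its own update, however small the mean is.

**Our theoretical results.** We answer the question affirmatively. Below, the server's entire view is as private as $\mathcal N(\mu,\sigma_0^2I_d)$, and the output is within total variation $\beta$ of $\mathcal N(\mu,\sigma^2I_d)$.

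- **A sharp threshold.** For $\|\mu\|\le M$, a one-round sketch with $m$ rows achieves $\beta=e^{-\Omega(m)}$ once $\sigma^2$ exceeds $\sigma_0^2+2M^2/m$ by any constant factor (Theorem 1). Below this threshold, no one-round linear sketch with Gaussian noise and $m\ll d$ achieves even $\beta=o(1)$ (Theorem 2).
- **Adapting to the norm.** For $\sigma^2=(1+c_0)\sigma_0^2$, two rounds and about $2\|\mu\|^2/(c_0\sigma_0^2)$ words suffice, without knowledge of $\|\mu\|$ (Theorem 3). Matching the whole law thus takes twice as many rows as the usual estimate needs to match the mean squared error. Demanding $\beta=0$ would destroy adaptivity (Theorem 4).
- **Adapting to any structure.** For any prior held by the server, the cost is a Kullback–Leibler divergence from the Gaussian mechanism to its mixture over that prior (Theorem 5). This covers the tail-norm (Corollary 6). For every competing protocol, some prior matches its cost on all datasets at once, up to logarithmic factors (Theorem 7).

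Consequently, a compressed training run is statistically indistinguishable from an uncompressed run whose noise multiplier is larger by a factor $\sqrt{1+c_0}$. This holds for every model and optimizer.

**Our techniques.** Conditionally on $y$, any combination of the rows of $S$ is exactly Gaussian. Its mean is a multiple of $\mu$, and its variance along $\mu$ is too small. We randomize the multiple so that it fills this deficit precisely. This reduces the problem to one dimension, where an explicit Bessel kernel turns samples of unknown variance $\rho$ into a sample of $\mathcal N(\rho,\rho)$. That sample overfills the deficit, so we widen the deficit using two rows that carry less noise.

**Related work.** Chen et al. (2022) found the worst-case communication of private mean estimation under SecAgg. Ullah et al. (2023) and, for frequency estimation, Wu et al. (2023) gave instance-dependent bounds. All three control a norm of the error.

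The closest work on the law of the error is that of Hegazy et al. (2024). Their aggregate Gaussian mechanism is exact and compatible with SecAgg, but it quantizes each of the $d$ coordinates. Liu et al. (2024) and Rowan et al. (2026) compress privacy mechanisms exactly, decoding each client separately. For a single encoder, the cost of channel simulation is governed by mutual information (Harsha et al., 2010; Li and El Gamal, 2018). Theorem 5 gives the corresponding bound for the Gaussian channel when no party knows the input and the transcript must be private.

Theorem 1 is also a reduction from Gaussian-design regression to the Gaussian sequence model. Debiasing gives approximately Gaussian coordinates in that setting (Javanmard and Montanari, 2014), whereas we control the joint law. Conditioning the design on the labels appears in the reductions of Brennan and Bresler (2020). Truncating a signed kernel is the method of Lou et al. (2024). Bessel-type unbiased estimators of the exponential of a variance go back to Finney (1941). The gradual reduction of noise in Theorem 5 follows diffusion-based coding (Theis et al., 2022), and its analysis uses an identity of Verdú (2010).

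**Organization.** Section 2 gives the model. Section 3 presents the protocols and their guarantees, and Section 4 applies them to training. Appendices A and B prove the upper and lower bounds.

## 2 Preliminaries

A dataset $D=(z_1,\dots,z_n)$ consists of vectors in $\mathbb R^d$ of norm at most $G$, one per client. Its empirical mean is $\mu=\mu(D)$. Neighboring datasets differ in one vector.

**Secure aggregation.** In each round, the server broadcasts a message and names a finite abelian group $\Gamma$. Each client returns an element of $\Gamma$, and the server learns only the sum. The round costs $\lceil\log_2|\Gamma|\rceil$ bits per client. The same clients take part in every round and follow the protocol.

**Definition 1.** A protocol is *$\sigma_0$-private* if the server's views on neighboring datasets are no easier to distinguish than $\mathcal N(0,1)$ and $\mathcal N(2G/(n\sigma_0),1)$.

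This is Gaussian DP (Dong et al., 2022) at the level of the mechanism $\mathcal N(\mu,\sigma_0^2I)$, so it implies the same $(\epsilon,\delta)$-DP guarantees. The view includes all sketching matrices. By their composition theorem, an adaptive sequence of $\sigma_j$-private steps is $\sigma_0$-private if $\sum_j\sigma_j^{-2}\le\sigma_0^{-2}$.

**Definition 2.** A protocol is a *$(\sigma,\beta)$-simulation* if, for every $D$, the law of its output is within total variation (TV) distance $\beta$ of $\mathcal N(\mu(D),\sigma^2I_d)$. This law is taken over all randomness, including the sketching matrices.

**Noisy sketching.** Our protocols use one primitive, $\mathsf{Sum}(A,\sigma_0)$. The server broadcasts $A\in\mathbb R^{m\times d}$. Client $i$ clips $Az_i$ to norm $G/\sigma_0$ and adds $\mathcal N(0,nI_m)$ noise. The server divides the sum by $n$.

The sensitivity is $2G/(n\sigma_0)$ and the noise has unit variance, so this step is $\sigma_0$-private for every $A$. If nothing is clipped, it returns $A\mu+\xi$ with $\xi\sim\mathcal N(0,I_m)$. We say that it costs $m$ *words*.

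Throughout,
$$L=\log(2n/\beta)+\log(2+G/\sigma).$$
By Lemma A.4, each word can be sent in $O(L)$ bits, at an extra cost of $\beta$ in TV for both the output and the view.

## 3 Instance-Optimal Simulation of the Gaussian Mechanism

### 3.1 Decoding under a Known Norm Bound

#### 3.1.1 The decoder

Suppose that $\|\mu\|\le M$ and that, for some $\eta\in(0,1)$,
$$\sigma_0^2+\frac{2M^2}{m}\le(1-\eta)\sigma^2. \tag{1}$$
Rescale so that $\sigma=1$, and put $\gamma=\eta/10$. Let $u$ and $s$ be the least positive multiples of $\gamma$ with $u\ge M^2/m$ and $s\ge\sigma_0^2+\gamma$. Set
$$f=s+u+2\gamma,\qquad k=\lceil(1-\gamma)m\rceil .$$

Let $S\in\mathbb R^{m\times d}$ have independent $\mathcal N(0,1/m)$ entries. The sketching matrix $A$ is $S$ with its first $m-2$ rows divided by $\sqrt s$ and its last two rows divided by $\sqrt\gamma$. Undoing this scaling turns $A\mu+\xi$ into a noisy version $y$ of $S\mu$.

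The coordinates of $y$ are independent centered Gaussians. The first $m-2$ have variance $p$ and the last two have variance $q$, where
$$p=s+\|\mu\|^2/m,\qquad q=p-s+\gamma .$$
The server knows only that $p\in[s,s+u]$. Define $V(p)=(1-f)p^2/q-fp$.

**Algorithm 1: $\mathsf{Dec}$**

1. From $y'=(y_1,\dots,y_k)$, draw $a_1$ with law close to $\mathcal N(mp,2fmp)$, using Lemma A.1.
2. From $y_{k+1},\dots,y_{m-2}$, draw $a_2$ with law close to $\mathcal N(0,mV(p))$, using Lemma A.2.
3. Choose $w'\in\mathbb R^k$ with $\|w'\|^2=fm$ and, if possible, $\langle w',y'\rangle=a_1+a_2$.
4. Choose $w''\in\mathbb R^2$ orthogonal to $(y_{m-1},y_m)$, with $\|w''\|^2=(1-f)m$.
5. Output $S^\top w$, where $w=(w',0,\dots,0,w'')$.

Steps 1–4 use only $y$ and fresh randomness.

#### 3.1.2 Theoretical analysis

**Theorem 1.** For each $\eta\in(0,1)$ there are $C_\eta,c_\eta>0$ such that the following hold for every $d$, whenever $m\ge C_\eta$ and (1) holds.

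(a) For every $z$, we have $\mathbb E\|Az\|^2\le\|z\|^2/\sigma_0^2$ and $\mathbb P(\|Az\|>\|z\|/\sigma_0)\le e^{-c_\eta m}$.

(b) For every $\mu$ with $\|\mu\|\le M$, the law of $\mathsf{Dec}(A,A\mu+\xi)$ is within TV distance $e^{-c_\eta m}$ of $\mathcal N(\mu,\sigma^2I_d)$.

The proof is in Appendix A.2. Part (a) says that clipping almost never occurs. Appendix A.5 gives a block-diagonal version with near-linear encoding time.

**The constant 2 is optimal.** The following converse allows any law for the matrix and any decoder. It is proved in Appendix B.1.

**Theorem 2.** Fix $\sigma,\sigma_0,u>0$. Let $m\to\infty$ with $d/m\to\infty$ and $M^2=um$. Let $A\in\mathbb R^{m\times d}$ be random, with $\mathbb E\|Az\|^2\le\|z\|^2/\sigma_0^2$ for all $z$. Suppose some decoder maps $(A,A\mu+\xi)$ to within TV distance $o(1)$ of $\mathcal N(\mu,\sigma^2I_d)$, uniformly over $\|\mu\|\le M$. Then
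$$\sigma^2\ge\sigma_0^2+2u .$$
If the decoder instead makes $m$ noiseless, adaptively chosen linear measurements, then $\sigma^2\ge2u$.

### 3.2 Adapting to the Norm

#### 3.2.1 A two-round protocol

As in Adapt Norm (Ullah et al., 2023), a small first sketch determines the size of the second. We also allow the server a *hint* $h$ with $\|h\|\le G$, such as zero or a prediction from earlier iterations. By linearity, the clients need not know $h$.

Let $\sigma^2=(1+c_0)\sigma_0^2$. For a small $\alpha>0$ and a large constant $C$, set
$$\sigma_1^2=\frac{\sigma_0^2}{\alpha},\qquad \sigma_2^2=\frac{\sigma_0^2}{1-\alpha},\qquad \Delta=(1-\alpha)(1+c_0)-\frac1{1-\alpha}.$$

**Algorithm 2: Norm-adaptive simulation**

1. Draw $S_1$ with $\ell=\lceil CL\rceil$ rows of $\mathcal N(0,1/\ell)$ entries. Put $A_1=S_1/(\sqrt2\sigma_1)$.
2. Compute $x=\sqrt2\sigma_1(\mathsf{Sum}(A_1,\sigma_1)-A_1h)$ and $M^2=\min\{\|x\|^2/(1-\alpha),\,4G^2\}$.
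3. Put $m=\lceil 2M^2/(\Delta\sigma_0^2)+CL\rceil$. Draw $A$ as in Section 3.1, with $(\sigma_2,\alpha)$ in place of $(\sigma_0,\eta)$.
4. Output $h+\mathsf{Dec}(A,\mathsf{Sum}(A,\sigma_2)-Ah)$.

#### 3.2.2 Theoretical analysis

**Theorem 3.** For all $c_0,\eta>0$, there are $\alpha$ and $C$ for which Algorithm 2 is a $\sigma_0$-private $(\sigma,\beta)$-simulation. It takes two rounds, and on every dataset its expected number of words is at most
$$(2+\eta)\frac{\|\mu-h\|^2}{c_0\sigma_0^2}+O_{c_0,\eta}(L).$$

The proof is in Appendix A.3. By Theorem 2, the leading term matches that of the best one-round sketch that is given a tight bound on the norm.

**Perfect simulation cannot be autotuned.** Some dependence on $\beta$ is necessary, for arbitrary encoders and any number of rounds.

**Theorem 4.** Let $n$ be even and $\beta\le1/8$. Suppose a SecAgg protocol is a $(\sigma,\beta)$-simulation and uses at most $b$ expected bits on every dataset with mean zero. Then
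$$2^{-8b-6}\le\beta+e^{-d/8}+e^{-G^2/(32\sigma^2)} .$$

The proof is in Appendix B.2. For $\beta=0$, the theorem gives $b=\Omega(\min\{d,G^2/\sigma^2\})-O(1)$. Up to logarithms, this is the worst-case rate of Chen et al. (2022), now incurred at $\mu=0$.

### 3.3 Adapting to the Tail-Norm and to Other Structure

#### 3.3.1 Simulation with a prior

Let $\pi$ be a compactly supported distribution on $\mathbb R^d$, known to the server. We do not assume that $\mu$ is drawn from it. Define
$$K_\pi(\mu)=\mathrm{KL}\big(\mathcal N(\mu,\sigma^2I)\,\big\|\,\pi*\mathcal N(0,\sigma^2I)\big).$$
For $\theta\sim\pi$ and an independent standard Gaussian $Z$, let $H_t(x)=\mathbb E[\theta\mid\theta+Z/\sqrt t=x]$.

The protocol simulates the Gaussian mechanism at decreasing noise levels and denoises each sample to obtain the next hint. Set
$$\bar\sigma^2=(1+c_0/2)\sigma_0^2,\qquad t_*=\min\{\sigma^{-2},(\sigma_0^{-2}-\bar\sigma^{-2})/4\},\qquad J=\lceil2\log_2(2+G/\sigma)\rceil .$$

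**Algorithm 3: Prior-adaptive simulation**

1. Draw $U$ uniformly from $[0,1]$. Put $t_j=t_*2^{j-J-U}$ and $h_0=0$.
2. For $j=1,\dots,J$, run Algorithm 2 with output variance $1/t_j$, privacy variance $1/(2t_j)$ and hint $h_{j-1}$. Call the result $X_j$. Let $h_j$ be the projection of $H_{t_j}(X_j)$ onto the ball of radius $G$.
3. Return the output of Algorithm 2 with output variance $\sigma^2$, privacy variance $\bar\sigma^2$ and hint $h_J$.

Every call uses $\eta=1$ and TV error $\beta'=\min\{\beta,(2+G/\sigma)^{-2}\}$.

#### 3.3.2 Theoretical analysis

**Theorem 5.** Let $\sigma^2=(1+c_0)\sigma_0^2$. Algorithm 3 is a $\sigma_0$-private $(\sigma,\beta)$-simulation with $2J+2$ rounds. On every dataset, its expected number of words is $O_{c_0}(K_\pi(\mu)+JL)$.

A poor prior therefore affects only the communication. Let $\mu_{\mathrm{tail}(k)}$ denote $\mu$ with its $k$ largest coordinates in magnitude set to zero.

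**Corollary 6.** For an explicit product prior, the expected number of words is
$$O_{c_0}\Big(\min_{0\le k\le d}\Big\{k\log\big(d(2+G/\sigma)\big)+\frac{\|\mu_{\mathrm{tail}(k)}\|^2}{\sigma^2}\Big\}+JL\Big).$$

Both results are proved in Appendix A.4. For a product prior, $H_t$ is computed coordinate by coordinate. When privacy noise dominates sampling error, the minimum above is, up to logarithms, the generalized sparsity of Ullah et al. (2023). Their Adapt Tail protocol has $\ell_2$ error within a polylogarithmic factor of the Gaussian mechanism's. Here the factor is $1+c_0$, and the guarantee covers the whole law.

**Algorithm 3 is instance-optimal.** Every saving available to any protocol is captured by some prior.

**Theorem 7.** Let $\beta\le(1+G/\sigma)^{-4}$. Consider any SecAgg protocol, private or not, that is a $(\sigma,\beta)$-simulation and uses $b(D)$ expected bits on $D$. There is a prior $\pi$ on the ball of radius $G$ such that
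$$K_\pi(\mu(D))\le b(D)+3\quad\text{for every }D.$$
The same holds for prefix-free codes with shared randomness whose encoder sees all of $D$.

The proof is in Appendix B.3. With this prior, Algorithm 3 uses $O_{c_0}(L\,b(D)+JL^2)$ expected bits on every $D$. Countably many competitors can be matched at once, because mixing their priors with weights $\lambda_i$ adds at most $\ln(1/\lambda_i)$ to the $i$-th divergence.

## 4 Federated Optimization

Consider $T$ iterations of federated averaging, with any model and any client and server optimizers. Let $\mu_t$ be the mean clipped update at iteration $t$. The uncompressed algorithm passes a sample of $\mathcal N(\mu_t,\sigma^2I)$ to the server optimizer. Replace this step by Algorithm 2 or 3, with hints or priors that may depend on earlier releases.

**Corollary 8.** The joint law of all $T$ models is within TV distance $T\beta$ of its law under the uncompressed algorithm. Each iteration is $\sigma_0$-private.

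*Proof.* Given identical histories and cohorts, the next releases of the two runs can be coupled to agree with probability at least $1-\beta$. Take a union bound over the iterations. ∎

In particular, the two runs have the same expected test accuracy up to $T\beta$. The value $c_0=0.1$ used by Ullah et al. corresponds here to an uncompressed run with a noise multiplier about $4.9\%$ larger.

## 5 Conclusion and Discussion

With a suitable decoder, the only effect of sketching on training is a chosen increase in the noise multiplier. This guarantee is compatible with SecAgg and with instance-optimal communication, up to logarithmic factors.

Our results are theoretical. The constants that depend on $\eta$ and $c_0$ are not optimized, and posterior means for general priors may be hard to compute. Theorem 2 leaves open whether interactive *noisy* measurements can improve on the constant $2$. It is also open whether the factor $L$ between words and bits can be removed.

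## A Proofs of the Upper Bounds

### A.1 Useful Lemmas

**Lemma A.1 (Bessel kernel).** Let $k\ge4$ and $\nu=(k-3)/2$. There is a randomized map $\mathbb R^k\to\mathbb R$, depending only on $k$, with the following property. If $y\sim\mathcal N(0,\rho I_k)$, where $\rho=\nu e^{-\theta}$ and $\theta>0$, then the TV distance from the output to $\mathcal N(\rho,\rho)$ is at most
$$\frac{\exp(-\nu(\sinh\theta-\theta))}{1-e^{-\theta}} .$$

*Proof.* Let $\Lambda(r)=\Gamma(\nu+1)(2/r)^\nu J_\nu(r)$, where $J_\nu$ is the Bessel function. This is the characteristic function of one coordinate of a uniform unit vector in $\mathbb R^{k-1}$. Let $(w,v)$ be a uniformly random orthonormal pair in $\mathbb R^k$, and define
$$W(y,w)=\mathbb E\big[e^{\langle w,y\rangle+i\langle v,y\rangle}\mid y,w\big]=e^{\langle w,y\rangle}\,\Lambda\big(\|y-\langle w,y\rangle w\|\big).$$

We use two identities. First, for fixed $y$, the complex variable $\zeta=\langle w,y\rangle+i\langle v,y\rangle$ is bounded, and its law is invariant under rotations of $\mathbb C$. Hence $\mathbb E\zeta^j=0$ for $j\ge1$, and
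$$\mathbb E_wW(y,w)=1\quad\text{for every }y. \tag{2}$$
Second, for fixed $(w,v)$, the variables $\langle w,y\rangle$ and $\langle v,y\rangle$ are independent $\mathcal N(0,\rho)$. Thus, for every Borel set $B$,
$$\mathbb E\big[W\mathbf 1\{\langle w,y\rangle\in B\}\big]=\mathbb E\big[e^{\langle w,y\rangle-\rho/2}\mathbf 1\{\langle w,y\rangle\in B\}\big]=\mathcal N(\rho,\rho)(B). \tag{3}$$

Write $W=W_+-W_-$ and $N(y)=\mathbb E_wW_-(y,w)$. By (2), $W_+/(1+N(y))$ is a probability density on the sphere. The map draws $w$ from this density and outputs $\langle w,y\rangle$. The density is at $L^1$ distance $2N(y)$ from $W$, so by (3) the TV error is at most $\mathbb EN(y)$.

Now $\mathbb EN(y)=e^{\rho/2}\,\mathbb E\Lambda_-(r)$, where $r\sim\sqrt\rho\,\chi_{k-1}$ has density
$$\frac{r^{2\nu+1}e^{-r^2/2\rho}}{2^\nu\Gamma(\nu+1)\rho^{\nu+1}} .$$
We have $J_\nu>0$ on $(0,\nu]$ and $|J_\nu|\le1$ on $(0,\infty)$ (DLMF, 10.21.3 and 10.14.1). Also $r^\nu\le\nu^\nu e^{(r^2-\nu^2)/2\nu}$, because $\ln x\le(x^2-1)/2$. Therefore
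$$\mathbb EN(y)\le\frac{e^{\rho/2}}{\rho^{\nu+1}}\int_\nu^\infty r^{\nu+1}e^{-r^2/2\rho}\,dr\le\frac{e^{\rho/2}}{\rho^{\nu+1}}\cdot\frac{\nu^\nu e^{-\nu^2/2\rho}}{1/\rho-1/\nu}.$$
Substituting $\rho=\nu e^{-\theta}$ gives the claim. ∎

The next lemma uses the following result of Nacu and Peres (2005, Theorem 2 and Proposition 21). Let $g$ be real analytic on a closed interval in $(0,1)$, with values in $(0,1)$. Then tosses of a coin with unknown bias $x$ in that interval can produce a coin of bias exactly $g(x)$. The number of tosses has exponential tails, uniformly in $x$.

**Lemma A.2.** Let $V$ be a rational function that is finite and positive on a compact interval $I\subset(0,\infty)$. There are $C,c>0$ such that $\ell$ independent $\mathcal N(0,p)$ samples, with $p\in I$ unknown, can be mapped to within TV distance $Ce^{-c\ell}$ of $\mathcal N(0,V(p))$.

*Proof.* Two samples give a coin of bias $\mathbb Ee^{-(y_1^2+y_2^2)/2}=1/(1+p)$. Choose $V_0>\max_IV$, and then $H$ so large that $g=(V_0/V-1)/H$ takes values in $(0,1)$ on $I$. Since $g$ is an analytic function of $1/(1+p)$, we can produce coins of bias $g(p)$.

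In one trial, draw $Z\sim\mathcal N(0,1)$ and $N\sim\mathrm{Poisson}(HZ^2/2)$. Toss $N$ such coins, and accept if all are tails. Given $Z$, the acceptance probability is $\exp(-Z^2(V_0/V-1)/2)$. So for the first accepted $Z$, the variable $\sqrt{V_0}Z$ has law $\mathcal N(0,V(p))$.

A trial succeeds with probability $\sqrt{V/V_0}$, which is bounded below on $I$. The variable $N$ has exponential tails, since $\mathbb Et^N=(1-H(t-1))^{-1/2}$ for $t$ near $1$. A sum of i.i.d. terms with exponential tails, whose number of terms has exponential tails, again has exponential tails (Nacu and Peres, Proposition 12). Applying this twice shows that more than $\ell$ samples are needed with probability at most $Ce^{-c\ell}$. In that event, output $0$. ∎

**Lemma A.3 (Verdú, 2010).** Let $R(t)=\mathbb E\|\mu-H_t(\mu+Z/\sqrt t)\|^2$. Then $K_\pi(\mu)=\frac12\int_0^{1/\sigma^2}R(t)\,dt$.

*Proof.* Let $Y_t=t\mu+B_t$, with $B$ a Brownian motion. The log-likelihood ratio of $\mathcal N(\mu,I/t)$ against its mixture over $\pi$, evaluated at $Y_t/t$, is
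$$\lambda_t=\langle\mu,Y_t\rangle-\tfrac t2\|\mu\|^2-\ln\int e^{\langle\theta,Y_t\rangle-t\|\theta\|^2/2}\,\pi(d\theta).$$
Itô's formula gives $d\lambda_t=\langle e_t,dB_t\rangle+\frac12\|e_t\|^2dt$, where $e_t=\mu-H_t(Y_t/t)$ is bounded. Take expectations at $t=1/\sigma^2$. ∎

**Lemma A.4 (Finite groups).** In Algorithms 2 and 3, each word can be replaced by an element of a cyclic group of size $2^{O(L)}$. The output changes by at most $\beta$ in TV. The view is within $\beta$ of a post-processing of the original view. The expected number of words grows by at most one.

*Proof.* Both protocols always send at most $N=O(G^2/\sigma^2+L^2)$ words, and clipped coordinates are bounded by $B=O(G/\sigma)$. Put $\kappa=\beta/(CnN^2)$ for a large $C$, and let $[\cdot]$ denote rounding to $\kappa\mathbb Z$. For each word, client $i$ replaces its Gaussian value $X_i$ by $[X_i]$. Then
$$\textstyle\sum_i[X_i]=\big[X_n+\sum_{i<n}[X_i]\big].$$
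Given $X_1,\dots,X_{n-1}$, this differs from $[\sum_iX_i]$ by a shift of $X_n$ of size at most $n\kappa$. The two laws are therefore within TV distance $n\kappa$.

The server adds independent uniform noise on $[-\kappa/2,\kappa/2]$. Applied to $[\sum_iX_i]$, this averages the Gaussian density of $\sum_iX_i$ over each cell, which changes it by $O(\kappa)$ in $L^1$. A modulus of order $n(B+\sqrt{\log(1/\kappa)})/\kappa$ makes the probability of wrap-around $O(n\kappa)$. Coupling word by word gives total error $O(nN\kappa)\le\beta/N$, which proves all three claims. ∎

### A.2 Proof of Theorem 1

Take $\sigma=1$. Call a quantity *negligible* if it is at most $Ce^{-cm}$, with $C$ and $c$ depending only on $\eta$. Such prefactors are absorbed by enlarging $C_\eta$.

**Parameters.** By (1) and the rounding, $s+2u\le1-6\gamma$. Hence $\gamma\le q\le p\le1$, and
$$1-f\ge u+4\gamma,\qquad fk/m\ge f-\gamma\ge p+\gamma. \tag{4}$$
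The ratio $q/p$ increases with $p$. So on $[s,s+u]$,
$$\frac{fq}{p}\le(u+\gamma)\Big(1+\frac{2\gamma}{s+u}\Big)\le u+3\gamma<1-f .$$
Thus $V>0$ on this interval. For fixed $\eta$, the pair $(s,u)$ takes finitely many values. The constants of Lemma A.2 therefore depend only on $\eta$.

**Part (a).** The ratio $\|Az\|^2/\|z\|^2$ has the law of $\chi^2_{m-2}/(ms)+\chi^2_2/(m\gamma)$. Moreover,
$$\sigma_0^{-2}-s^{-1}\ge\gamma/(s\sigma_0^2)\ge\gamma .$$
The bound on the expectation holds once $m\ge2/\gamma^2$. The ratio is at most $s^{-1}+\gamma$ unless $\chi^2_{m-2}>m(1+\gamma^2/2)$ or $\chi_2^2>m\gamma^2/2$. Both events have negligible probability.

**Part (b): reduction to one dimension.** Let $p_j\in\{p,q\}$ be the variance of $y_j$. Given $y$, the rows of $S$ are independent Gaussians. Row $j$ has mean $y_j\mu/(mp_j)$ and covariance $I/m-\mu\mu^\top/(m^2p_j)$.

The vector $w$ depends only on $y$ and fresh randomness, and $w''$ is orthogonal to $(y_{m-1},y_m)$. Given $(y,w)$, the output therefore has law
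$$\mathcal N(T\mu,\;I-v\mu\mu^\top),\qquad T=\frac{\langle w',y'\rangle}{mp},\qquad v=\frac1m\Big(\frac fp+\frac{1-f}q\Big).$$
The number $v$ is deterministic. If $T$ had law $\mathcal N(1,v)$, the output would have law exactly $\mathcal N(\mu,I)$. It remains to show that $T$ is negligibly far from $\mathcal N(1,v)$.

**Part (b): the law of $T$.** In step 1, apply Lemma A.1 to $\sqrt{m/(2f)}\,y'$, for which $\rho=mp/(2f)$, and multiply the result by $2f$. By (4), for $m\ge6/\gamma$,
$$\frac\nu\rho=\frac{f(k-3)}{mp}\ge1+\frac\gamma2 .$$
So $a_1$ is negligibly far from $\mathcal N(mp,2fmp)$. Step 2 has at least $\gamma m-3$ samples, so $a_2$ is negligibly far from $\mathcal N(0,mV(p))$. The two variables are independent, and
$$2fmp+mV(p)=m^2p^2v .$$
Hence $(a_1+a_2)/(mp)$ is negligibly far from $\mathcal N(1,v)$.

This ratio equals $T$ whenever step 3 is feasible, that is, whenever $(a_1+a_2)^2\le fm\|y'\|^2$. Except with negligible probability, $\|y'\|^2\ge kp(1-\gamma/4)$. Then (4) gives
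$$fm\|y'\|^2\ge m^2p^2(1+\gamma)(1-\gamma/4)\ge m^2p^2(1+\gamma/2).$$
Since $v\le1/(\gamma m)$, the square of an $\mathcal N(1,v)$ variable exceeds $1+\gamma/2$ with negligible probability. So step 3 fails with negligible probability. ∎

### A.3 Proof of Theorem 3

Choose $\alpha$ so small that $\Delta>0$ and $2/((1-\alpha)\Delta)\le(2+\eta)/c_0$. Privacy follows from $\sigma_1^{-2}+\sigma_2^{-2}=\sigma_0^{-2}$.

In the first round, some client is clipped with probability at most $ne^{-c\ell}$, for an absolute constant $c$. The unclipped version of $x$ has law
$$\mathcal N\big(0,(\|\mu-h\|^2/\ell+2\sigma_1^2)I_\ell\big).$$
Since $\|\mu-h\|\le2G$, a $\chi^2$ tail bound gives $M\ge\|\mu-h\|$ with probability at least $1-\beta/2$ when $C$ is large.

Condition on this event. The choice of $m$ ensures $\sigma_2^2+2M^2/m\le(1-\alpha)\sigma^2$, so Theorem 1 applies to $\mu-h$. Clipping and decoding in the second round contribute at most $(n+1)e^{-c_\alpha m}\le\beta/2$ in TV.

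Finally,
$$\mathbb EM^2\le\frac{\|\mu-h\|^2+2\ell\sigma_1^2}{1-\alpha}+4G^2ne^{-c\ell}.$$
The last term is at most $\sigma^2$ for large $C$. Substituting into $\ell+\mathbb Em$ gives the stated cost. ∎

### A.4 Proofs of Theorem 5 and Corollary 6

Privacy holds because $\sum_j2t_j+\bar\sigma^{-2}\le4t_*+\bar\sigma^{-2}\le\sigma_0^{-2}$. The last call is a $(\sigma,\beta)$-simulation for every hint, so the whole protocol is one too.

For the cost, fix $U$. Each $X_j$ is within TV distance $\beta'$ of $\mathcal N(\mu,I/t_j)$. Projection onto the ball does not increase the distance to $\mu$. Hence
$$\mathbb E\|\mu-h_j\|^2\le R(t_j)+4G^2\beta'\le R(t_j)+4\sigma^2 .$$
The first call costs $O(L)$ words, since $t_1G^2\le2$. The call that uses $h_j$ has output precision $O_{c_0}(t_j)$, and $t_j\le\sigma^{-2}$. By Theorem 3, it costs $O_{c_0}(t_jR(t_j)+L)$ words in expectation. Averaging over $U$ and applying Lemma A.3,
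$$\mathbb E_U\sum_{j=1}^Jt_jR(t_j)=\frac1{\ln2}\int_{t_*2^{-J}}^{t_*}R(t)\,dt\le\frac{2K_\pi(\mu)}{\ln2}.$$
This proves Theorem 5.

For Corollary 6, let the coordinates under $\pi$ be independent. Each is zero with probability $d/(d+1)$, and otherwise uniform on $\sigma\mathbb Z\cap[-G,G]$. Keeping a single term of the mixture gives, for every atom $\theta$,
$$K_\pi(\mu)\le\ln\frac1{\pi(\{\theta\})}+\frac{\|\mu-\theta\|^2}{2\sigma^2}.$$
Let $\theta$ keep the $k$ largest coordinates of $\mu$, rounded toward zero to $\sigma\mathbb Z$. The first term is at most $1+k\ln((d+1)(1+2G/\sigma))$. The second is at most $k/2+\|\mu_{\mathrm{tail}(k)}\|^2/(2\sigma^2)$. ∎

### A.5 Near-Linear Encoding Time

Assume (1) and $m\le d$. Pad $d$ to a power of two, and put $\lambda=\ln(2nd/\beta)$. If $m<C\lambda^2$, the dense sketch already takes time $O(d\lambda^2)$.

Otherwise, apply a randomized Hadamard rotation (Ailon and Chazelle, 2009). By Hoeffding's inequality, every squared coordinate of the rotated mean is at most $2\lambda M^2/d$, except with probability $\beta$. Assign the coordinates independently and uniformly to $B=\lfloor m/(C\lambda^2)\rfloor$ blocks. By a Chernoff bound, every block has squared norm at most $(1+\eta/4)M^2/B$, except with probability $Be^{-\eta^2d/(96B\lambda)}$. This is at most $\beta$ for large $C=C(\eta)$.

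Apply Theorem 1, with $\eta/2$ in place of $\eta$, independently to each block, using $\lfloor m/B\rfloor$ rows. Then undo the rotation. The target law is a product and its noise is rotation invariant, so the total TV error is $O(\beta)$. Part (a) holds block by block and controls clipping. Each client spends time $O_\eta(d\lambda^2)$.

## B Proofs of the Lower Bounds

### B.1 Proof of Theorem 2

Rescale so that $\sigma=1$, and fix $v\in(0,u)$. For constants $a,t\ge0$, consider the experiment
$$\theta\sim\mathcal N\Big(0,\frac{vm}{d}\Big(1+\frac a{\sqrt m}\Big)^2I_d\Big),\qquad \mu=\Big(1+\frac t{\sqrt m}\Big)\theta .$$
Let $y=A\mu+\xi$, and let $Y$ be the decoder's output. Choose orthonormal vectors $e_1,\dots,e_m$, depending only on $A$, whose span contains the rows of $A$. Extend them by a unit vector $e_{m+1}$, depending only on $(A,Y)$, so that the span also contains $Y$. Let $P_{a,t}$ be the law of the record
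$$A,\quad(\langle e_j,\theta\rangle)_{j\le m},\quad y,\quad Y,\quad\langle e_{m+1},\theta\rangle .$$

**An upper bound on the divergence.** Apply the chain rule in the order shown. Given the preceding entries, each recorded coordinate of $\theta$ is a centered Gaussian with its prior variance. For the last coordinate, this holds because $y$ and $Y$ depend on $\theta$ only through the first $m$ coordinates. Each coordinate thus contributes $(a^2+o(1))/m$.

The observation $y$ contributes $t^2\,\mathbb E\|A\theta\|^2/(2m)$. The entries $A$ and $Y$ contribute nothing. Therefore
$$\mathrm{KL}(P_{a,t}\|P_{0,0})\le a^2+\frac{t^2v}{2\sigma_0^2}+o(1). \tag{5}$$

**A lower bound on the divergence.** The record determines $W=(\langle Y,\theta\rangle-vm)/\sqrt m$. Since $m/d\to0$,
$$\|\theta\|^2=vm+2av\sqrt m+o_{\mathbb P}(\sqrt m).$$
In particular, $\|\mu\|\le M$ with probability tending to one. So $(\theta,Y)$ is within TV distance $o(1)$ of $(\theta,\mu+Z)$, where $Z$ is an independent standard Gaussian. It follows that $W$ converges in law to $\mathcal N((2a+t)v,\,v)$.

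By data processing, lower semicontinuity of KL, and (5),
$$\frac{(2a+t)^2v}{2}\le a^2+\frac{t^2v}{2\sigma_0^2}.$$
Taking $a=v$ and $t=\sigma_0^2$ gives $2v+\sigma_0^2\le1$. Now let $v\uparrow u$.

For noiseless adaptive measurements, take $t=0$ and obtain $e_1,\dots,e_m$ by Gram–Schmidt on the successive queries, adding a new direction whenever a query is redundant. Given the past, each new coordinate of $\theta$ again has its prior law, and these coordinates determine the answers. The same argument gives $2a^2v\le a^2$, so $2v\le1$. ∎

### B.2 Proof of Theorem 4

We adapt the rectangle argument for the equality function (Kushilevitz and Nisan, 1997). Let $x,x'$ be independent and uniform on the sphere of radius $G$. In the dataset $D(x,x')$, half of the clients hold $x$ and the other half hold $-x'$. Its mean is $(x-x')/2$.

Fix all coins $\omega$. The *label* of $x$ lists, for every round of the run on $D(x,x)$, the sum of the messages of each half. Call $x$ *good* if this run costs at most $4b$ bits and its output satisfies $\langle Y,x\rangle\le0$. Over $x$ and $\omega$,
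$$\mathbb P(x\text{ is good})\ge\tfrac12-\beta-\tfrac14\ge\tfrac18 .$$

For fixed $\omega$, the labels of good points form a prefix-free set of strings of length at most $8b$. There are at most $2^{8b}$ of them. By Cauchy–Schwarz, with probability at least $2^{-8b-6}$ both $x$ and $x'$ are good and have the same label. In that event, induction on the rounds shows that the run on $D(x,x')$ produces the same sums as the run on $D(x,x)$. Its output therefore satisfies $\langle Y,x\rangle\le0$.

On the other hand, $\langle x,x'\rangle\le G^2/2$ except with probability $e^{-d/8}$. In that case the mean of $D(x,x')$ satisfies $\langle\mu,x\rangle\ge G^2/4$. Then $\langle Y,x\rangle\le0$ has probability at most $\beta+e^{-G^2/(32\sigma^2)}$. Comparing the two bounds proves the theorem. ∎

### B.3 Proof of Theorem 7

First take finitely many datasets $D_i$, with means $\mu_i$ and finite costs $b_i$. Let $\pi$ give weight $\pi_i$ to $\mu_i$, and define
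$$F(\pi)=\sum_i\pi_i\big(K_\pi(\mu_i)-b_i\big).$$

**Step 1: $F(\pi)\le3$.** Draw an index $X$ with these weights, and let $Y'$ be the protocol's output on $D_X$. Given the server's coins, the sequence of sums is a prefix-free string that determines $Y'$. Hence the mutual information satisfies $I(X;Y')\le\sum_i\pi_ib_i$. The same bound holds for a prefix-free code with shared randomness.

Let $\varphi_i$ be the density of $\mathcal N(\mu_i,\sigma^2I)$. Put $\bar\varphi=\sum_i\pi_i\varphi_i$ and $g(i,y)=\ln(\varphi_i(y)/\bar\varphi(y))$. For each $y$, the numbers $\pi_i(1+e^{g(i,y)})/2$ form a probability distribution. The variational bound on mutual information (Barber and Agakov, 2003) therefore gives
$$I(X;Y')\ge\mathbb E\ln\frac{1+e^{g(X,Y')}}2\ge\mathbb E\,g_+(X,Y')-\ln2 .$$

Couple $Y'$ with $Y=\mu_X+\sigma Z$ so that they differ with probability at most $\beta$. By Jensen's inequality,
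$$g(X,Y)\le\sum_j\pi_j\Big(\frac{\|\mu_X-\mu_j\|^2}{2\sigma^2}+\frac{\langle\mu_X-\mu_j,Z\rangle}\sigma\Big).$$
So $g_+(X,Y)$ has $L^2$ norm at most $2(1+G/\sigma)^2$. By Cauchy–Schwarz and the assumption on $\beta$,
$$\sum_i\pi_iK_\pi(\mu_i)=\mathbb E\,g(X,Y)\le\mathbb E\,g_+(X,Y')+2\le\sum_i\pi_ib_i+3 .$$

**Step 2: a pointwise bound.** We use the optimality condition for channel capacity (Gallager, 1968). Let $\pi$ maximize $F$, and move a fraction $\tau$ of its mass to index $i$. The new value of $F$ is
$$(1-\tau)F(\pi)+\tau\big(K_\pi(\mu_i)-b_i\big)-\mathrm{KL}\big((1-\tau)\bar\varphi+\tau\varphi_i\,\big\|\,\bar\varphi\big).$$
The last divergence is at most $\tau^2\chi^2(\varphi_i\|\bar\varphi)=O(\tau^2)$. Letting $\tau\downarrow0$ gives $K_\pi(\mu_i)-b_i\le F(\pi)\le3$ for every $i$.

**Step 3: all datasets.** The priors on the ball form a weakly compact set, on which $\pi\mapsto K_\pi(\mu)$ is lower semicontinuous. The sets $\{\pi:K_\pi(\mu(D))\le b(D)+3\}$ are therefore closed. By Step 2, any finitely many of them intersect. Hence some prior belongs to all of them. ∎
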